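\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}

\title{A Short Proof of Sharp Last-Iterate Rates for\\ Normalized Gradient Descent under H\"older Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized gradient descent adapts to the smoothness of a convex objective without knowing it. For $(\nu,M_\nu)$-H\"older-smooth objectives, Takezawa and Gorbunov recently bounded the error of its last iterate by $\mathcal{O}(T^{-(1+\nu)/2}\log^{1+\nu}T)$ for a constant stepsize and by $\mathcal{O}(T^{-(1+\nu)/2})$ for a linearly decreasing stepsize. In this paper, we derive both results from one elementary lemma. The complete proof takes about a page and uses only the definitions of convexity and H\"older smoothness. It also gives a better rate, replacing $\log^{1+\nu}T$ with $\log T$. A separate construction shows that this single logarithm is necessary for every $\nu\in[0,1]$.
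\end{abstract}

\section{Introduction}

The right stepsize for gradient descent depends on the curvature of the objective, which is rarely known in machine learning. Adaptive methods address this by rescaling the gradient, and normalized gradient descent does so in the plainest way: it keeps the direction of the gradient and prescribes the length of the step. On convex H\"older-smooth objectives, the best of its first $T$ iterates has error $\mathcal{O}(T^{-(1+\nu)/2})$ with a stepsize that does not involve the smoothness parameters \citep{grimmer2019convergence}.

The last iterate is harder to analyze, because a step may increase the objective. \citet{zamani2025exact} settled the case $\nu=0$, and \citet{takezawa2026last} obtained guarantees for all $\nu\in[0,1]$, for both a constant and a linearly decreasing stepsize. To our knowledge, theirs are the only existing proofs for $\nu>0$. They start from a weighted inequality whose weights depend on the gradient norms along the run, and most of the work goes into bounding these weights. For the constant stepsize, this takes an induction over the horizon, closed by a self-bounding inequality. For the decreasing stepsize, it takes a power transformation of the objective, a dyadic partition of the iterations, and estimates on tail sums of gradient norms. Ten lemmas are used in all.

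In this paper, we give a proof that needs none of these tools. We show that \emph{every iterate is followed by some iterate that is not much worse}, with a loss proportional to the number of steps between the two. Jumping from each iterate to such a successor must end at the last iterate, and adding up the losses gives the rate.

We make the following contributions, which Table~\ref{table:summary} sets beside earlier results.
\begin{itemize}
\item \textbf{One short proof for both stepsizes.} We prove both theorems of \citet{takezawa2026last} under the same assumptions and with the same stepsizes (Theorem~\ref{thm:main}). The proof is given in full in Sec.~\ref{sec:proof} and invokes no earlier result.
\item \textbf{A better rate with a constant stepsize.} The same proof reduces the overhead from $(1+\log T)^{1+\nu}$ to $\log(T+1)$.
\item \textbf{A matching lower bound.} As a supplement, we show that the new constant-stepsize rate is tight for every $\nu$ (Theorem~\ref{thm:lower}). This answers the tightness question raised by \citet{takezawa2026last}.
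\end{itemize}

\paragraph{Notation.}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Logarithms are natural. For a horizon $T\ge1$, an initial point $\vx_1$, and a minimizer $\vx^\star$, we set
\[
\eta\coloneqq\frac{\|\vx_1-\vx^\star\|}{\sqrt T}.
\]

\begin{table}[t]
\caption{Error of normalized gradient descent on convex, $(\nu,M_\nu)$-H\"older-smooth objectives, in units of $M_\nu\eta^{1+\nu}=M_\nu(\|\vx_1-\vx^\star\|^2/T)^{(1+\nu)/2}$.}
\label{table:summary}
\centering
\small
\begin{tabular}{llccc}
\toprule
Stepsize & Reference & Iterate & $\nu$ & Error\\
\midrule
constant & \citet{grimmer2019convergence} & best & $[0,1]$ & $\mathcal{O}(1)$\\
 & \citet{zamani2025exact} & last & $0$ & $\Theta(\log T)$\\
 & \citet{takezawa2026last} & last & $[0,1]$ & $\mathcal{O}(\log^{1+\nu}T)$\\
 & Theorems~\ref{thm:main} and~\ref{thm:lower} \textbf{(new)} & last & $[0,1]$ & $\Theta(\log T)$\\
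\midrule
linearly & \citet{zamani2025exact} & last & $0$ & $\mathcal{O}(1)$\\
decreasing & \citet{takezawa2026last} & last & $[0,1]$ & $\mathcal{O}(1)$\\
 & Theorem~\ref{thm:main} \textbf{(new proof)} & last & $[0,1]$ & $\mathcal{O}(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Analyses of Normalized Gradient Descent.}
\citet{shor1985minimization} showed that, for some iterate, the hyperplane through that iterate and orthogonal to its gradient passes close to $\vx^\star$. Since the iterate minimizes $f$ on this hyperplane, its error is controlled by the growth of $f$ near $\vx^\star$ \citep{nesterov2018lectures,grimmer2019convergence}. We borrow this argument and run it around every iterate as well as around $\vx^\star$. We also use the standard fact that a normalized step decreases the objective when the gradient is large.

\paragraph{Proof Techniques for the Last Iterate.}
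Using an earlier iterate as the comparison point is the idea behind the analysis of \citet{shamir2013stochastic}. \citet{zamani2025exact} and \citet{liu2024revisiting} use a moving convex combination of earlier iterates, which is also the starting point of \citet{takezawa2026last}. Chains of good iterates have appeared before as well. \citet{jain2019making} pass from one good iterate to the next across phases of geometrically decreasing length, and \citet{beretta2026minimax} follow the last visits of the subgradient method to successive levels of the objective. Closest to our argument are Lemmas~7 and~8 of \citet{takezawa2026last}. These build a chain across dyadic blocks for the transformed objective $(f-f(\vx^\star))^{1/(1+\nu)}$, as a step towards bounding the weights for the decreasing stepsize.

Our chain differs in two ways. The loss allowed in a jump grows linearly with its length, so no blocks are needed. In addition, the hyperplane argument is applied only around points with a small gradient, so we can work with $f$ itself.

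\section{Preliminaries}

Let $f\colon\mathbb{R}^d\to\mathbb{R}$ have a minimizer $\vx^\star$. Given $\vx_1$ and stepsizes $\eta_1,\dots,\eta_T>0$, normalized gradient descent computes
\begin{equation}
\label{eq:ngd}
\vx_{t+1}=\vx_t-\eta_t\vu_t,\qquad \vu_t\coloneqq\frac{\nabla f(\vx_t)}{\|\nabla f(\vx_t)\|},\qquad t=1,\dots,T.
\end{equation}
The output is $\vx_T$; the point $\vx_{T+1}$ appears only in the analysis. We work under the same two assumptions as \citet{takezawa2026last}.

\begin{assumption}[Convexity]
\label{ass:convex}
$f(\vy)\ge f(\vx)+\langle\nabla f(\vx),\vy-\vx\rangle$ for all $\vx,\vy\in\mathbb{R}^d$.
\end{assumption}

\begin{assumption}[H\"older Smoothness]
\label{ass:holder}
With $\nu\in[0,1]$ and $M_\nu>0$, we have $\|\nabla f(\vx)-\nabla f(\vy)\|\le M_\nu\|\vx-\vy\|^\nu$ for all $\vx,\vy\in\mathbb{R}^d$.
\end{assumption}

For $\nu>0$, we have $\nabla f(\vx^\star)=0$ automatically. For $\nu=0$, as in their paper, $\nabla f$ may be any choice of subgradients with $\nabla f(\vx^\star)=0$. If $\vx_1=\vx^\star$ or some $\nabla f(\vx_t)$ vanishes, the method stops at a minimizer and there is nothing to prove, so we exclude these cases.

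\subsection{Existing Last-Iterate Guarantees}

The following are the results that we reprove, with the constants obtained in the original proofs.

\begin{proposition}[{\citealp[Theorems 1 and 2]{takezawa2026last}}]
\label{prop:known}
Under Assumptions~\ref{ass:convex} and~\ref{ass:holder}, for every $T\ge1$,
\[
f(\vx_T)-f(\vx^\star)\le
\begin{cases}
1400\,M_\nu\eta^{1+\nu}(1+\log T)^{1+\nu} & \text{if }\eta_t=\eta,\\[2pt]
277384\,M_\nu\eta^{1+\nu} & \text{if }\eta_t=\bigl(1-\frac{t}{T+1}\bigr)\eta.
\end{cases}
\]
\end{proposition}

\section{Normalized Gradient Descent with Constant and Linearly Decreasing Stepsizes}

In this section, we treat the two stepsizes together.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:convex} and~\ref{ass:holder}, for every $T\ge1$ and with $\eta=\|\vx_1-\vx^\star\|/\sqrt T$,
\[
f(\vx_T)-f(\vx^\star)\le
\begin{cases}
42\,M_\nu\eta^{1+\nu}\log(T+1) & \text{if }\eta_t=\eta,\\[2pt]
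42\,M_\nu\eta^{1+\nu} & \text{if }\eta_t=\bigl(1-\frac{t}{T+1}\bigr)\eta.
\end{cases}
\]
\end{theorem}

\paragraph{Discussion.}
Since $\log(T+1)\le1+\log T$, Theorem~\ref{thm:main} implies Proposition~\ref{prop:known} for all $T$ and $\nu$. For $\nu>0$, the constant-stepsize bound is of strictly smaller order. In the smooth case, for example, it improves $\mathcal{O}(\log^2(T)/T)$ to $\mathcal{O}(\log(T)/T)$.

\subsection{Proof}
\label{sec:proof}

\paragraph{Setup.}
For any point $\vx$, unit vector $\vu$, and $r>0$, Assumption~\ref{ass:convex} and then Assumption~\ref{ass:holder} give
\begin{equation}
\label{eq:step}
f(\vx+r\vu)-f(\vx)\le r\langle\nabla f(\vx+r\vu),\vu\rangle\le r\bigl(\langle\nabla f(\vx),\vu\rangle+M_\nu r^\nu\bigr).
\end{equation}
Put $\vx_0\coloneqq\vx^\star$, $\eta_0\coloneqq\eta$, and $a_t\coloneqq\eta_t/(T+1-t)$ for $0\le t\le T$. Thus $a_t=\eta/(T+1-t)$ for the constant stepsize and $a_t=\eta/(T+1)$ for the decreasing one. In both cases,
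\begin{equation}
\label{eq:monotone}
\eta=\eta_0\ge\eta_1\ge\dots\ge\eta_T
\qquad\text{and}\qquad
0<a_0\le a_1\le\dots\le a_T.
\end{equation}

\paragraph{Key lemma.}
Each point before $\vx_T$, including $\vx_0=\vx^\star$, has a successor that is almost as good.

\begin{lemma}
\label{lem:jump}
For every $s\in\{0,\dots,T-1\}$, there is a $t\in\{s+1,\dots,T\}$ with
\[
f(\vx_t)-f(\vx_s)\le42\,M_\nu\eta^\nu a_s(t-s).
\]
\end{lemma}

\begin{proof}
If $\|\nabla f(\vx_s)\|>M_\nu\eta^\nu$, then $s\ge1$, and \eqref{eq:step} with $\vx=\vx_s$, $\vu=-\vu_s$, and $r=\eta_s\le\eta$ gives $f(\vx_{s+1})<f(\vx_s)$. So $t=s+1$ works, and we may assume that $\|\nabla f(\vx_s)\|\le M_\nu\eta^\nu$.

Let $n\coloneqq T-s\ge1$. The squared distance $\|\vx_{s+1}-\vx_s\|^2$ equals $\eta_s^2$ if $s\ge1$ and $T\eta^2$ if $s=0$, so it is at most $n\eta_s^2$. Summing the identity
\[
\|\vx_{t+1}-\vx_s\|^2=\|\vx_t-\vx_s\|^2-2\eta_t\langle\vu_t,\vx_t-\vx_s\rangle+\eta_t^2
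\]
over $t=s+1,\dots,T$, we obtain
\begin{equation}
\label{eq:telescope}
\sum_{t=s+1}^T\eta_t\langle\vu_t,\vx_t-\vx_s\rangle
\le\frac12\|\vx_{s+1}-\vx_s\|^2+\frac12\sum_{t=s+1}^T\eta_t^2\le n\eta_s^2.
\end{equation}
For $s<t\le T$, let $r_t\coloneqq6a_s(t-s)$. Since $\eta_s=(n+1)a_s$, we have $r_t\le6\eta$. Since also $\eta_t\ge a_s(T+1-t)$ by \eqref{eq:monotone},
\begin{equation}
\label{eq:radii}
\sum_{t=s+1}^T\eta_tr_t\ge6a_s^2\sum_{k=1}^nk(n+1-k)=n(n+1)(n+2)\,a_s^2\ge n\eta_s^2.
\end{equation}
Comparing \eqref{eq:telescope} with \eqref{eq:radii}, we find a $t>s$ with $\langle\vu_t,\vx_t-\vx_s\rangle\le r_t$. Equivalently, the point $\vy\coloneqq\vx_s+r_t\vu_t$ satisfies $\langle\vu_t,\vy-\vx_t\rangle\ge0$, so $f(\vx_t)\le f(\vy)$ by Assumption~\ref{ass:convex}. Now \eqref{eq:step} gives
\[
f(\vx_t)-f(\vx_s)\le f(\vy)-f(\vx_s)\le r_t\bigl(M_\nu\eta^\nu+M_\nu(6\eta)^\nu\bigr)\le7M_\nu\eta^\nu r_t.
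\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start at $s=0$ and apply Lemma~\ref{lem:jump} repeatedly, each time replacing $s$ by $t$, until $T$ is reached. By \eqref{eq:monotone}, each jump satisfies $a_s(t-s)\le\sum_{k=s}^{t-1}a_k$. Adding up the jumps gives
\[
f(\vx_T)-f(\vx^\star)\le42\,M_\nu\eta^\nu\sum_{k=0}^{T-1}a_k.
\]
For the constant stepsize, the sum is $\eta\sum_{j=2}^{T+1}\frac1j\le\eta\log(T+1)$. For the decreasing stepsize, it is $\frac{T}{T+1}\eta\le\eta$.
\end{proof}

\section{A Lower Bound for the Constant Stepsize}

\citet{takezawa2026last} observed numerically that the constant stepsize falls short of the rate $\mathcal{O}(1/T)$ when $\nu=1$, and left the exact overhead for $\nu>0$ open. The next theorem determines it. Its proof, in App.~\ref{app:lower}, plays no role in Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:lower}
For all $T\ge1$, $\nu\in[0,1]$, and $M_\nu,R>0$, there are a differentiable function $f$ on $\mathbb{R}^{T+1}$ satisfying Assumptions~\ref{ass:convex} and~\ref{ass:holder}, a minimizer $\vx^\star$, and a point $\vx_1$ with $\|\vx_1-\vx^\star\|=R$, such that the iterates \eqref{eq:ngd} with $\eta_t=\eta=R/\sqrt T$ satisfy
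\[
f(\vx_T)-f(\vx^\star)\ge\frac1{128}M_\nu\eta^{1+\nu}\log(T+1).
\]
\end{theorem}

\paragraph{Discussion.}
For this stepsize and unrestricted dimension, the worst-case overhead is therefore of order $\log T$ for every $\nu$. The construction adapts the non-smooth instances of \citet{harvey2019tight} and \citet{zamani2025exact}, in which nearly orthogonal subgradients make the objective climb by a harmonic sum. We widen the angle between consecutive gradients by a constant amount. This keeps the iterates away from the kinks of the function, so that smoothing it does not change the trajectory. Specifying a hard instance by its Gram matrix, and smoothing one with a Moreau envelope, are both established devices; see, e.g., \citet{beretta2026minimax} and \citet{ma2026lower}, respectively.

\section{Conclusion}

The last-iterate guarantees for normalized gradient descent under H\"older smoothness follow from one lemma, which finds for each iterate a later one that is nearly as good. The losses add up to a harmonic sum for the constant stepsize and to a bounded sum for the linearly decreasing stepsize. This gives the rates $\mathcal{O}(T^{-(1+\nu)/2}\log T)$ and $\mathcal{O}(T^{-(1+\nu)/2})$, and the logarithm in the first cannot be removed for any $\nu$.

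\appendix

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

It suffices to treat $\eta=1$ and $M_\nu=8$ with $\vx^\star=0$. The general case follows by using the function $\vx\mapsto\frac18M_\nu\eta^{1+\nu}f(\vx/\eta)$ and the initial point $\eta\vx_1$.

\paragraph{The directions.}
Let $b_s\coloneqq\frac1{16(T+1-s)}$ for $1\le s\le T$. Let $B$ be the symmetric $T\times T$ matrix with zero diagonal and, for $s<t$,
\[
B_{st}\coloneqq
\begin{cases}
b_s+\frac14 & \text{if }t=s+1,\\
b_s & \text{if }t>s+1.
\end{cases}
\]
We bound its operator norm by the Schur test: if a symmetric matrix $K$ has nonnegative entries and $K\vq\le c\vq$ entrywise for a positive vector $\vq$, then $\|K\|\le c$. After reversing the order of the indices, $B=\frac14A+\frac1{16}K$, where $A$ is the adjacency matrix of a path, $K_{ii}=0$, and $K_{ij}=1/\max\{i,j\}$ for $i\ne j$. The all-ones vector gives $\|A\|\le2$. The vector $q_j=j^{-1/2}$ gives $\|K\|\le4$, because
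\[
(K\vq)_i\le\frac1i\sum_{j\le i}j^{-1/2}+\sum_{j>i}j^{-3/2}\le\frac{2}{\sqrt i}+\frac2{\sqrt i}=4q_i.
\]
Hence $\|B\|\le\frac34$, and $G\coloneqq I-B\succeq\frac14I$ is the Gram matrix of linearly independent unit vectors $\vu_1,\dots,\vu_T\in\mathbb{R}^{T+1}$.

\paragraph{The points.}
Let $\vp\coloneqq(\frac12,\frac14,\dots,\frac14)\in\mathbb{R}^T$, and let $\vw$ be the vector in the span of the $\vu_j$ with $\langle\vu_j,\vw\rangle=p_j$ for all $j$. Then $\|\vw\|^2=\vp^\top G^{-1}\vp\le4\|\vp\|^2\le T$. Add to $\vw$ a vector orthogonal to this span to obtain a point $\vx_1$ with $\|\vx_1\|=\sqrt T$. For $1\le t\le T$, define
\[
\vx_t\coloneqq\vx_1-\sum_{k=1}^{t-1}\vu_k,\qquad c_t\coloneqq\frac14+\sum_{k=1}^{t-1}b_k.
\]
For $j\ge t$, we have $\langle\vu_j,\vx_t\rangle=p_j+\sum_{k<t}B_{kj}$, which equals $c_t+\frac14$ if $j=t$ and $c_t$ if $j>t$. For $j<t$,
\[
\langle\vu_j,\vx_t\rangle=\langle\vu_j,\vx_j\rangle-1+\sum_{j<k<t}B_{jk}
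\le c_j+\frac14-1+\frac14+\frac1{16}\le c_t.
\]
With $V\coloneqq\{0,\vu_1,\dots,\vu_T\}$, it follows that
\begin{equation}
\label{eq:margin}
\langle\vu_t-\vv,\vx_t\rangle\ge\frac14\qquad\text{for all }\vv\in V\setminus\{\vu_t\}.
\end{equation}

\paragraph{The function.}
Let $C$ be the convex hull of $V$, let $P_C$ be the Euclidean projection onto $C$, and define
\[
f(\vx)\coloneqq\max_{\vv\in C}\Bigl\{\langle\vv,\vx\rangle-\frac1{16}\|\vv\|^2\Bigr\}.
\]
This is a Moreau envelope of the support function of $C$. It is convex and differentiable, and its gradient is the unique maximizer, $\nabla f(\vx)=P_C(8\vx)$ \citep{moreau1965}. Since $0\in C$, we have $f\ge0=f(0)$. Since $P_C$ is nonexpansive and $C$ lies in the unit ball,
\[
\|\nabla f(\vx)-\nabla f(\vy)\|\le\min\{2,\,8\|\vx-\vy\|\}\le8\|\vx-\vy\|^\nu.
\]

By \eqref{eq:margin}, $\langle\vu_t-\vv,8\vx_t-\vu_t\rangle\ge2-\langle\vu_t-\vv,\vu_t\rangle\ge0$ for all $\vv\in V\setminus\{\vu_t\}$. The left-hand side is affine in $\vv$ and vanishes at $\vv=\vu_t$, so it is nonnegative on all of $C$. This means that $P_C(8\vx_t)=\vu_t$, that is, $\nabla f(\vx_t)=\vu_t$. Thus $\vx_1,\dots,\vx_T$ are the iterates \eqref{eq:ngd} with stepsize $\|\vx_1\|/\sqrt T=1$, and
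\[
f(\vx_T)-f(0)=c_T+\frac14-\frac1{16}
=\frac38+\frac1{16}\sum_{j=1}^T\frac1j
\ge\frac{8}{128}\log(T+1).
\]
This is the claimed bound for $\eta=1$ and $M_\nu=8$. \qed

\end{document}
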